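\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{myDef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}

\title{How Little Is Needed to Analyze Optimization\\ in Distributional Reinforcement Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Categorical distributional reinforcement learning fits return distributions with a softmax cross-entropy loss. Sun, Jiang and Kong state two theorems about stochastic gradient descent on this loss, one on uniform stability and one on sample complexity. We base the analysis of both on one scalar fact: the logarithm has slope at least one on $(0,1]$. First, we prove the stability theorem in a few lines, with no Hessian, convexity argument or Baillon--Haddad theorem. With $k$ bins, $T$ steps and $n$ samples, the bound improves from $4kT/n$ to $8T/(kn)$. Second, one descent estimate proves the classical half of the sample complexity theorem in full and also covers its distributional half. That half is false as printed, so it cannot be proved at full strength. For a variance ratio $\kappa>0$, we prove it when $4\kappa(1+\kappa)^2>1$ and give a two-state counterexample otherwise. We also prove a corrected statement for every $\kappa$.
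\end{abstract}

\section{Introduction}

Distributional reinforcement learning~(RL) estimates the law of the return, whereas classical RL estimates its mean. In the categorical approach~\cite{bellemare}, the law is a histogram on $k$ bins, produced by a softmax and trained by cross-entropy. Sun, Jiang and Kong~\cite{sun} ask how this choice affects stochastic gradient descent~(SGD). Their Theorem~1 states that SGD is uniformly stable. Their Theorem~2 compares the sample complexity of fitting the mean with that of fitting the whole distribution.

The work in the stability theorem lies in showing that a gradient step does not move two parameters apart. The usual proof computes the Hessian of the loss, establishes convexity and smoothness, and converts these two properties into co-coercivity of the gradient. For the softmax, this detour can be avoided. Logits are log-probabilities up to an additive constant, so co-coercivity can be checked one coordinate at a time. Smoothness, where it is needed, then follows by the Cauchy--Schwarz inequality.

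In this paper, we treat both theorems of~\cite{sun} in this way. The proofs rely on no result from that paper or from the other references. Our contributions are the following:
\begin{itemize}
\item We give a short proof of the uniform stability theorem at full strength. It allows step sizes $k$ times larger, and on the original range it improves the bound by a factor $k^2/2$ (Theorem~\ref{thm:stability}).
\item We derive the classical and distributional sample complexities from a single estimate. The classical statement is recovered in full (Theorem~\ref{thm:complexity}).
\item We show that the distributional statement, as printed, fails for $0<\kappa\le\kappa_*\approx0.18$ and holds for $\kappa>\kappa_*$ (Theorems~\ref{thm:complexity} and~\ref{thm:floor}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Stable Optimization.} Uniform stability is due to Bousquet and Elisseeff~\cite{bousquet}. Hardt, Recht and Singer~\cite{hardt} proved it for SGD on convex, smooth, Lipschitz losses by coupling two runs. The proof in~\cite{sun} verifies their hypotheses, building on the gradient calculation of Imani and White~\cite{imani}. We keep the coupling of~\cite{hardt}. What we simplify is the proof that a shared step is non-expansive.

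\medskip\noindent\textbf{Regularity of the Softmax.} The co-coercivity inequality that we use is known. Gao and Pavel~\cite[Corollary~2]{gao} obtain it from Hessian bounds and the Baillon--Haddad theorem, and Nair~\cite{nair} improves the constant by a factor of two along the same route. Gao and Pavel also point out that the Lipschitz bound follows from the duality between entropy and log-sum-exp. Our one-line derivation is an elementary instance of that standard duality. The sum $\sum_i(f_i-f_i')\log(f_i/f_i')$ in it is the one Beck and Teboulle~\cite{beck} use to prove that negative entropy is strongly convex. They need an $\ell_1$ estimate, while a termwise bound is enough here.

\medskip\noindent\textbf{Convergence and Acceleration.} Summing a descent inequality and returning a random iterate is the method of Ghadimi and Lan~\cite{ghadimi}. Ajalloeian and Stich~\cite{ajalloeian} treat biased gradients and show that a bias creates an error floor. Proposition~\ref{prop:descent} is a variant of their descent lemma. The acceleration theorem of~\cite{sun} adapts the label smoothing analysis of Xu et al.~\cite{xu}, whose accuracy is $\max\{\tau,2\sigma\sqrt\kappa\}$ in our notation. Our corrected statement slightly refines that bound, and our counterexample shows that its square root cannot be dropped.

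\section{Preliminary Knowledge}

\noindent\textbf{Classical and Distributional RL.} Let $Z(s,a)$ be the random discounted return after action $a$ in state $s$. Classical RL learns $\E Z(s,a)$. Categorical distributional RL splits the range of $Z(s,a)$ into $k$ bins and learns their probabilities.

\medskip\noindent\textbf{Neural Fitted Z-Iteration~(Neural FZI).} The framework used in~\cite{sun} freezes the Bellman targets during each phase of training. A phase is then a supervised problem with examples $e=(x,p)$. Here $x\in\mathbb{R}^d$ is a feature vector with $\|x\|\le l$, and $p$ is a probability vector on the bins. Separate weights for each action are covered by placing the state feature in a block of $x$ indexed by the action, which preserves its norm. All norms and inner products are Euclidean (Frobenius for matrices).

\section{Optimization Analysis}

Section~\ref{sec:loss} records the two properties of the loss that we need. We apply them to stability in Section~\ref{sec:stability} and to sample complexity in Section~\ref{sec:acceleration}.

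\subsection{The Categorical Loss within Neural Fitted Z-Iteration}\label{sec:loss}

\noindent\textbf{Categorical Distributional Loss.} As in~\cite{sun}, a parameter $\theta\in\mathbb{R}^{k\times d}$ predicts the bin probabilities $f^\theta_i(x)=\exp((\theta x)_i)/\sum_j\exp((\theta x)_j)$. The loss is
\[
\Loss_\theta(x,p)=-\sum_{i=1}^k p_i\log f_i^\theta(x)
=\log\sum_{j=1}^k\exp((\theta x)_j)-\langle p,\theta x\rangle .
\]
The first expression is nonnegative, and differentiating the second gives
\begin{equation}\label{eq:gradient}
\nabla\Loss_\theta(x,p)=(f^\theta(x)-p)\,x^\top .
\end{equation}
For $k=1$ the loss vanishes and there is nothing to prove, so we assume $k\ge2$.

\begin{prop}[Properties of the Categorical Loss]\label{prop:loss}
For every example $(x,p)$ and all $\theta,\theta'$:
\begin{enumerate}
\item[(a)] $\|\nabla\Loss_\theta(x,p)\|\le\sqrt2\,l$.
\item[(b)] The vector $v=f^\theta(x)-f^{\theta'}(x)$ satisfies $\|v\|^2\le\langle v,(\theta-\theta')x\rangle$.
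\end{enumerate}
\end{prop}

Appendix~\ref{app:loss} contains the proof.

\subsection{Stable Optimization under Uniform Stability}\label{sec:stability}

On a dataset $(e_1,\dots,e_n)$, SGD with prescribed step sizes $\lambda_t\ge0$ sets $\theta_{t+1}=\theta_t-\lambda_t\nabla\Loss_{\theta_t}(e_{i_t})$. The indices are drawn without looking at the data, and each $i_t$ is uniform on $\{1,\dots,n\}$. They need not be independent, so random reshuffling is included.

\begin{myDef}[Uniform Stability~\cite{hardt}]
A randomized algorithm $\mathcal M$ is $\epsilon_{\mathrm{stab}}$-uniformly stable if $\E[\Loss_{\mathcal M(\mathcal D)}(e)-\Loss_{\mathcal M(\mathcal D')}(e)]\le\epsilon_{\mathrm{stab}}$ for every example $e$, whenever the datasets $\mathcal D$ and $\mathcal D'$ agree outside one position.
\end{myDef}

\begin{theorem}[Uniform Stability]\label{thm:stability}
Let $\theta_t$ and $\theta_t'$ be runs of SGD with the same starting point and indices, on datasets that agree outside one position. If $\lambda_t\le2/l^2$ for all $t$, then for every example $e$,
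\[
\E\bigl|\Loss_{\theta_T}(e)-\Loss_{\theta_T'}(e)\bigr|\le\frac{4l^2}{n}\sum_{t=0}^{T-1}\lambda_t .
\]
In particular, step sizes $\lambda_t\le2/(kl^2)$ give $\epsilon_{\mathrm{stab}}\le 8T/(kn)\le4kT/n$.
\end{theorem}

The last inequality is Theorem~1 of~\cite{sun}. The proof is in Appendix~\ref{app:stability}.

\medskip\noindent\textbf{Remark: What Has Been Removed.} The shortest earlier route that we know combines~\cite{hardt} with~\cite{gao} or~\cite{nair}. Before the coupling starts, it must (i) compute the Hessian of log-sum-exp, (ii) show that it is positive semidefinite, (iii) bound its norm, and (iv) turn these local bounds into an inequality between two points. The last step uses the Baillon--Haddad theorem, or else a spectral bound on the Jacobian of the update integrated along a segment. Eq.~\eqref{eq:key} replaces all four steps. Appendices~\ref{app:loss} and~\ref{app:stability} are the entire proof.

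\subsection{Acceleration Effect of Distributional RL}\label{sec:acceleration}

From here on, SGD starts at a fixed $\theta_0$, uses a constant step size $\lambda>0$, and draws independent examples from a fixed distribution, which may be an empirical one.

\begin{myDef}[Stationarity in Expectation]
Let $R$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. SGD is $\tau$-stationary for an objective $H$ if $\E\|\nabla H(\theta_R)\|^2\le\tau^2$.
\end{myDef}

This is the quantity bounded in~\cite[Appendix~E]{sun}. The next estimate allows SGD to train on one target while progress is measured against another.

\begin{prop}[Descent with Two Targets]\label{prop:descent}
Let $(x,p,q)$ be a random feature with two target probability vectors. Put $H(\theta)=\E\Loss_\theta(x,q)$ and $b=\E[(q-p)x^\top]$. Run SGD on the target $p$ with $\alpha:=\lambda l^2\le1$. If $\E\|\nabla\Loss_\theta(x,p)-\nabla H(\theta)\|^2\le M$ at every $\theta$ the run can visit, then
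\begin{equation}\label{eq:descent}
\E\|\nabla H(\theta_R)\|^2\le\frac{2H(\theta_0)}{\lambda T}+(1-\alpha)\|b\|^2+\alpha M .
\end{equation}
\end{prop}

Appendix~\ref{app:descent} contains the proof.

\medskip\noindent\textbf{Return Density Decomposition.} Following~\cite{sun}, write $p=(1-\epsilon)p_E+\epsilon\mu$. Here $p_E$ puts all its mass on the bin containing the expected return, and $\mu$ is a probability vector. In this model, classical RL trains on $p_E$ and distributional RL trains on $p$. Both are judged by $G(\theta)=\E\Loss_\theta(x,p_E)$. For constants $\sigma>0$ and $\kappa\ge0$, we assume that at every $\theta$ the run can visit,
\begin{equation}\label{eq:variance}
\E\|\nabla\Loss_\theta(x,p_E)-\nabla G(\theta)\|^2\le\sigma^2,\qquad
\E\|\nabla\Loss_\theta(x,\mu)-\nabla G(\theta)\|^2\le\kappa\sigma^2 .
\end{equation}
This includes the setting of~\cite{sun}, where both are equalities.

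\medskip\noindent\textbf{The Printed Claim.} Fix $\tau>0$ and set
\[
\epsilon=\frac1{1+\kappa},\qquad
\bar\lambda=\frac1{kl^2}\min\Bigl\{1,\frac{\tau^2}{2\sigma^2}\Bigr\},\qquad
r=\max\{\tau,2\sigma\kappa\},\qquad
B=\frac{\sigma\sqrt\kappa}{1+\kappa}.
\]
Theorem~2 of~\cite{sun} makes two claims for $\lambda\le\bar\lambda$. Classical RL is $\tau$-stationary for $G$ after $4G(\theta_0)/(\lambda\tau^2)=O(\tau^{-4})$ steps. Distributional RL is $r$-stationary for $G$ after $O(\tau^{-2})$ steps. No rate can hold for arbitrarily small steps, so we read the rates at $\lambda$ of order $\bar\lambda$. Let $\kappa_*\approx0.18$ be the positive root of $4\kappa(1+\kappa)^2=1$. Then $B<2\sigma\kappa$ exactly when $\kappa>\kappa_*$.

\begin{theorem}[Sample Complexity]\label{thm:complexity}
Assume Eq.~\eqref{eq:variance}. All stationarity statements refer to $G$.
\begin{enumerate}
\item[(1)] \textbf{(Classical RL)} If $\lambda\le k\bar\lambda$ and $T\ge4G(\theta_0)/(\lambda\tau^2)$, then SGD on $p_E$ is $\tau$-stationary. For $\lambda$ of order $\bar\lambda$, this takes $O(\tau^{-4})$ steps.

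\item[(2)] \textbf{(Distributional RL, every $\kappa$)} If $\lambda\le1/l^2$ and $T\ge4G(\theta_0)/(\lambda\tau^2)$, then SGD on $p$ is $\max\{\tau,2\sigma\sqrt{\kappa/(1+\kappa)}\}$-stationary. For $\lambda=1/l^2$, this takes $O(\tau^{-2})$ steps. If in addition $\lambda\le\bar\lambda$, the run is $\sqrt{\tau^2+B^2}$-stationary.

\item[(3)] \textbf{(Distributional RL, printed accuracy)} Let $\kappa>\kappa_*$ and $c=1-1/(4\kappa(1+\kappa)^2)$. Suppose that $\lambda\le c\bar\lambda$, or that $\lambda\le\bar\lambda$ and $\tau\le2\sigma\kappa\sqrt c$. If $T\ge4G(\theta_0)/(c\lambda r^2)$, then SGD on $p$ is $r$-stationary. For fixed $\kappa$ and $\lambda$ of order $\bar\lambda$, this takes $O(\tau^{-2})$ steps.
\end{enumerate}
\end{theorem}

Each part is a substitution into Eq.~\eqref{eq:descent}, carried out in Appendix~\ref{app:complexity}. The restriction on $\kappa$ in part~(3) is necessary.

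\begin{theorem}[Exact Error Floor]\label{thm:floor}
For each $\kappa>0$ there are a two-state problem, with $k=2$, $l=1$ and equality in Eq.~\eqref{eq:variance} for all $\theta$, and a starting point such that SGD on $p$ satisfies
\[
\E\|\nabla G(\theta_R)\|>B\qquad\text{for all }T\ge1\text{ and }0<\lambda\le2 .
\]
Hence, if $\kappa\le\kappa_*$ and $\tau\le B$, the run is never $r$-stationary for $G$. For $\kappa=1/24$, every iterate on every sample path satisfies $\|\nabla G(\theta_t)\|^2\ge8/625>1/300=(2\sigma\kappa)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:floor}. The last assertion shows that returning the last or the best iterate does not rescue the printed claim.

\medskip\noindent\textbf{Interpretation of Theorems~\ref{thm:complexity} and~\ref{thm:floor}.} With small steps and enough time, distributional training approaches accuracy $B$, and in the worst case it does no better. It reaches accuracy $\tau$ in $O(\tau^{-2})$ steps when $\kappa\le\tau^2/(4\sigma^2)$, as in~\cite{xu}. The condition $\kappa\le\tau/(2\sigma)$ proposed in~\cite{sun} is not sufficient. Part~(3) should not be read as a speed-up, because its accuracy $r$ stops improving once $\tau\le2\sigma\kappa$.

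\medskip\noindent\textbf{Remark: Source of the Discrepancy.} Appendix~E of~\cite{sun} evaluates $(1-\epsilon)^2+\epsilon^2\kappa$ as $2\kappa^2/(1+\kappa)^2$. Its value is $\kappa/(1+\kappa)$, which accounts for the missing square root. Separately, Proposition~2 of~\cite{sun} drops a cross term. For $\mu=p_E$, $\kappa=1$ and $\epsilon=1/2$, it would give $\sigma^2\le\sigma^2/2$.

\medskip\noindent\textbf{Remark: Another Reading of the Claim.} Definition~2 of~\cite{sun} and the proof given there measure stationarity by $G$. One could instead use the distributional objective $F(\theta)=\E\Loss_\theta(x,p)$. The claim then holds for every fixed $\kappa>0$. Indeed, if $\lambda\le\bar\lambda$ and $T\ge4F(\theta_0)/(\lambda r^2)$, SGD on $p$ is $r$-stationary for $F$, and for $\lambda$ of order $\bar\lambda$ this takes $O(\tau^{-2})$ steps. This too is proved in Appendix~\ref{app:complexity}.

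\section{Conclusion, Limitations and Future Work}

A lower bound on the slope of the logarithm can replace the second-order analysis of the categorical loss. It gives the stability theorem of~\cite{sun} with a better constant, and one descent estimate then gives the sample complexity results. The printed distributional guarantee for $0<\kappa\le\kappa_*$ is false, and $\sigma\sqrt\kappa/(1+\kappa)$ is the correct error floor.

\medskip\noindent\textbf{Limitations and Future Work.} Like the original theorems, ours concern linear logits and one phase with frozen targets. The coupling and the descent summation are standard, and the simplification lies in the steps that lead to them. The $O(\tau^{-4})$ rate is only an upper bound, so a true separation between classical and distributional training would also need a lower bound.

\appendix

\section{Proof of Proposition~\ref{prop:loss}}\label{app:loss}

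\begin{proof}
Write $f=f^\theta(x)$ and $f'=f^{\theta'}(x)$.

(a) Since $f$ and $p$ are probability vectors, $\|f-p\|^2\le\|f\|^2+\|p\|^2\le2$. Now use Eq.~\eqref{eq:gradient}.

(b) The vectors $(\theta-\theta')x$ and $(\log f_i-\log f_i')_i$ differ by a multiple of $(1,\dots,1)$, which is orthogonal to $v=f-f'$. The logarithm has slope at least one on $(0,1]$, so
\begin{equation}\label{eq:key}
\langle v,(\theta-\theta')x\rangle=\sum_i(f_i-f_i')(\log f_i-\log f_i')\ge\sum_i(f_i-f_i')^2=\|v\|^2 ,
\end{equation}
as claimed.
\end{proof}

\section{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

\begin{proof}
Let the datasets agree outside position $j$, and put $\Delta_t=\theta_t-\theta_t'$, so that $\Delta_0=0$. If $i_t\ne j$, both runs use the same example $(x,p)$. The target cancels in Eq.~\eqref{eq:gradient}, leaving $\Delta_{t+1}=\Delta_t-\lambda_tvx^\top$ with $v=f^{\theta_t}(x)-f^{\theta_t'}(x)$. By Proposition~\ref{prop:loss}(b),
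\[
\|\Delta_{t+1}\|^2-\|\Delta_t\|^2
=-2\lambda_t\langle v,\Delta_tx\rangle+\lambda_t^2\|x\|^2\|v\|^2
\le-\lambda_t(2-\lambda_tl^2)\|v\|^2\le0 .
\]
If $i_t=j$, each run moves by at most $\sqrt2\,l\lambda_t$, by Proposition~\ref{prop:loss}(a). The same bound makes the loss $\sqrt2\,l$-Lipschitz, so
\[
\bigl|\Loss_{\theta_T}(e)-\Loss_{\theta_T'}(e)\bigr|\le\sqrt2\,l\,\|\Delta_T\|\le4l^2\sum_{t=0}^{T-1}\lambda_t\mathbf 1\{i_t=j\}.
\]
Each indicator has expectation $1/n$, which proves the bound. Finally, $8/k\le4k$ for $k\ge2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

\begin{proof}
Gradients are bounded, so $\nabla H(\theta)=\E\nabla\Loss_\theta(x,q)$. Proposition~\ref{prop:loss}(b) and the Cauchy--Schwarz inequality give $\|v\|\le l\|\theta-\theta'\|$. By Eq.~\eqref{eq:gradient}, $\nabla H$ is therefore $l^2$-Lipschitz. Fix $\theta$ and put $D=\nabla H(\theta)$. Integration along a segment gives, for every matrix $g$,
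\[
\tfrac2\lambda\bigl(H(\theta-\lambda g)-H(\theta)\bigr)\le-2\langle D,g\rangle+\alpha\|g\|^2 .
\]
Take $g=\nabla\Loss_\theta(x,p)$. The error $g-D$ has mean $b$ by Eq.~\eqref{eq:gradient}, and second moment at most $M$. Hence the expectation of the right side is at most
\begin{align*}
&-2\langle D,D+b\rangle+\alpha\bigl(\|D\|^2+2\langle D,b\rangle+M\bigr)\\
&\qquad=-\|D\|^2+(1-\alpha)\|b\|^2+\alpha M-(1-\alpha)\|D+b\|^2 .
\end{align*}
Drop the last term, apply the bound conditionally on $\theta=\theta_t$, and average over $t=0,\dots,T-1$. The left side telescopes, and $H(\theta_T)\ge0$ yields Eq.~\eqref{eq:descent}.
\end{proof}

\section{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}

\begin{proof}
\textbf{(1)} Use Proposition~\ref{prop:descent} with both targets equal to $p_E$. Then $b=0$, $M=\sigma^2$ and $\alpha\le\min\{1,\tau^2/(2\sigma^2)\}$. The right side of Eq.~\eqref{eq:descent} is at most $\tau^2/2+\tau^2/2$.

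\textbf{(2)} Train on $p$ and take $q=p_E$. The gradient is affine in the target, so
\[
\nabla\Loss_\theta(x,p)-\nabla G
=(1-\epsilon)\bigl(\nabla\Loss_\theta(x,p_E)-\nabla G\bigr)+\epsilon\bigl(\nabla\Loss_\theta(x,\mu)-\nabla G\bigr).
\]
The first bracket has mean zero. Jensen's inequality and Eq.~\eqref{eq:variance} therefore give $\|b\|\le\epsilon\sigma\sqrt\kappa=B$. By convexity of $\|\cdot\|^2$, we may take
\[
M=(1-\epsilon)\sigma^2+\epsilon\kappa\sigma^2=\frac{2\kappa\sigma^2}{1+\kappa}.
\]
Since $B^2\le M$, the right side of Eq.~\eqref{eq:descent} is at most $\tau^2/2+M\le\max\{\tau^2,2M\}$. This is the first assertion. Next, $M\le2\sigma^2$ and $k\ge2$ imply
\begin{equation}\label{eq:noise}
\alpha M\le\frac{\lambda}{\bar\lambda}\cdot\frac{\tau^2}{2}.
\end{equation}
For $\lambda\le\bar\lambda$, the right side of Eq.~\eqref{eq:descent} is thus at most $\tau^2/2+B^2+\tau^2/2$.

\textbf{(3)} Here $B^2=(1-c)(2\sigma\kappa)^2\le(1-c)r^2$. Under either condition on $\lambda$, Eq.~\eqref{eq:noise} gives $\alpha M\le cr^2/2$. The first term of Eq.~\eqref{eq:descent} is also at most $cr^2/2$, so the total is at most $r^2$. The rate follows from
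\begin{equation}\label{eq:rate}
\frac1{\bar\lambda r^2}=kl^2\max\Bigl\{\frac1{r^2},\frac{2\sigma^2}{\tau^2r^2}\Bigr\}
\le\frac{kl^2}{\tau^2}\max\Bigl\{1,\frac1{2\kappa^2}\Bigr\}.
\end{equation}

\textbf{The remark on $F$.} Take $q=p$, so that $H=F$ and $b=0$. The value of $M$ from part~(2) is still valid, because a second moment is smallest about the mean. By Eq.~\eqref{eq:noise}, the right side of Eq.~\eqref{eq:descent} is at most $r^2/2+\tau^2/2\le r^2$. Eq.~\eqref{eq:rate} gives the rate.
\end{proof}

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

\begin{proof}
\textbf{The instance.} Take one action and two states, both with the scalar feature $x=1$. Sample the first state with probability $w=\frac12\bigl(1+\sqrt{\kappa/(1+\kappa)}\bigr)\in(\frac12,1)$. Episodes last one step, and the reward has a histogram density on the bins $(0,1]$ and $(1,2]$. The first bin has probability $a_+=1-\epsilon/2$ in the first state and $a_-=\epsilon/2$ in the second.

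Since $0<\epsilon<1$, the mean returns $(1+\epsilon)/2$ and $(3-\epsilon)/2$ lie in the first and second bin respectively. Thus $p_E$ is $(1,0)$ in the first state and $(0,1)$ in the second. In both states $p=(1-\epsilon)p_E+\epsilon\mu$ with $\mu=(\frac12,\frac12)$.

Let $u$ be the first logit minus the second, and put $y(u)=1/(1+\exp(-u))$. For a target $(a,1-a)$ the gradient is $(y(u)-a)(1,-1)^\top$, so $\nabla G=(y(u)-w)(1,-1)^\top$. Consequently Eq.~\eqref{eq:variance} holds with equality for all $\theta$, with
\[
\sigma^2=2w(1-w)=\frac1{2(1+\kappa)},\qquad \kappa\sigma^2=2\bigl(w-\tfrac12\bigr)^2 .
\]

\textbf{An invariant interval.} If $a_t\in\{a_-,a_+\}$ is the sampled target, SGD reads
\[
u_{t+1}=u_t+2\lambda\bigl(a_t-y(u_t)\bigr).
\]
The right side is strictly increasing in $a_t$. It is nondecreasing in $u_t$, because $y'\le1/4$ and $\lambda\le2$. Define $u_\pm$ by $y(u_\pm)=a_\pm$. The update with target $a_\pm$ fixes $u_\pm$, so both updates map $[u_-,u_+]$ into itself. Start at $u_0=u_-$. Then $u_T\ge u_0$ always, with strict inequality when $a_{T-1}=a_+$.

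\textbf{The floor.} Summing the recursion gives
\[
0<\frac{\E u_T-u_0}{2\lambda T}=\E a_0-\E y(u_R)=w-\epsilon\bigl(w-\tfrac12\bigr)-\E y(u_R).
\]
Therefore
\[
\E\|\nabla G(\theta_R)\|\ge\sqrt2\,\bigl(w-\E y(u_R)\bigr)>\sqrt2\,\epsilon\bigl(w-\tfrac12\bigr)=\epsilon\sigma\sqrt\kappa=B .
\]
If $\kappa\le\kappa_*$ and $\tau\le B$, then $r\le B$, and Jensen's inequality gives $\E\|\nabla G(\theta_R)\|^2>r^2$.

For $\kappa=1/24$ we have $w=3/5$, $\sigma^2=12/25$ and $y(u_t)\le a_+=13/25$. Hence $\|\nabla G(\theta_t)\|^2\ge2(2/25)^2=8/625$ for every $t$, while $(2\sigma\kappa)^2=1/300$.
\end{proof}

\end{document}
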